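# A Counting Proof of the Item-Block Caching Bound for FIFO Layers, and a Counterexample for LRU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In granularity-change caching, one miss may load any part of a block. The main algorithmic theorem of Beckmann, Gibbons, and McGuffey bounds the competitive ratio of Item-Block Layered Partitioning (IBLP), a policy made of two LRU layers. Their proof assumes that every access misses, and then solves a nonlinear program in stages. We obtain exactly their bound by counting one set of pairs in two ways. The count applies to IBLP under their all-miss assumption, and it applies to **every** trace when the two layers are FIFO queues that change only on a miss.

Some such qualification is necessary. We show that the theorem as printed, for LRU layers on arbitrary traces, is false: for each block size $B\ge 6$, there are cache sizes at which the stated bound is below $25/8$ and the true ratio exceeds $B-2$. We also prove a different bound that the unmodified policy satisfies on all traces.

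## 1 Introduction

A cache often sits above a device that reads data in larger units than the cache stores. Beckmann, Gibbons, and McGuffey [1, 2] model this as the *Granularity-Change (GC) Caching Problem*. Their policy, IBLP, gives space $i$ to individual items and space $b$ to whole blocks of size $B$. Theorem 7 of [2] states that its competitive ratio against an offline cache of size $h<i$ is at most

$$
R(i,b,h)=
\begin{cases}
\dfrac{(b+B(2i-1))^2}{8B(B+b)(i-h)} & \text{if } i\le \dfrac{2Bb-b+2B^2+B}{2B},\\[3mm]
\dfrac{2Bi-Bb+b-B^2-B}{2(i-h)} & \text{otherwise.}
\end{cases}
\tag{1}
$$

This paper corrects the hypotheses of that theorem and gives a short proof of (1).

***Why revisit the bound?*** The argument in [2] sets up optimization problems for temporal locality, for spatial locality, and for their combination. The last is nonlinear in three variables. The authors report that a direct attempt in Mathematica failed, so they optimize in stages and then treat a boundary constraint separately. We show that all of this can be replaced by one count. The two cases of (1) are the vertex and an endpoint of a parabola.

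The argument in [2, §5.2] also treats traces on which the online policy always misses as the worst case. For LRU layers they are not, and the printed statement fails. We therefore do not prove that statement verbatim. We prove the full formula under the all-miss assumption, and we remove the assumption by making the policy ignore hits.

***What comes from earlier work?*** The two-layer design is from [2]. So are the ideas of measuring offline storage as space times time, and of using the distances between misses to the same item and to the same block. Space-time budgets also appear in the offline bounds of Berger, Beckmann, and Harchol-Balter [3]. Comparing a run of distinct missed items with the offline cache is the argument of Sleator and Tarjan [6], which our count sums over all starting points. In Section 5 we cut a trace after a fixed number of offline loads, a device familiar from Hong and Kung [5].

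Coester, Levin, Naor, and Talmon [4] study the same model, including randomized lower bounds and a variant with eviction costs. We know of no other proof of (1) and no earlier correction. Our proofs do not depend on any cited result.

***Contributions.*** Table 1 summarizes the results.

- *(i)* We prove both cases of (1), with no additive constant, for IBLP on all-miss traces and for its FIFO version on all traces.
- *(ii)* We show that IBLP on general traces can exceed (1) by a factor of $\Omega(B)$.
- *(iii)* We prove a replacement bound for IBLP on general traces.

| Layers | Traces | Sizes | Ratio | Where |
|---|---|---|---|---|
| LRU | all | $i=2h$, $b=Bh$, with $B\ge6$, $B\mid h$, $h\ge B^2$ | $>B-2$, although $R<25/8$ | Theorem 1 |
| LRU | all-miss | $i>h$ | $\le R(i,b,h)$ | Theorem 2(a) |
| FIFO | all | $i>h$ | $\le R(i,b,h)$ | Theorem 2(b) |
| LRU | all | a suitable split of $k=i+b>h$ | $\le 1+6Bh/(k-h+1)$ | Theorem 3 |

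*Table 1: Bounds against an offline cache of size $h$. Throughout, $b$ is a multiple of $B$.*

## 2 The Model

**Definition 1.** In *GC Caching*, unit-size items are partitioned into blocks of at most $B$ items. A cache of fixed capacity starts empty and serves a trace $\sigma$ of accesses to items. An access to an absent item is a *miss*. It triggers one *load*, which brings in that item together with any chosen items of its block. Each load costs one, and evictions are free.

Let $\mathrm{OPT}_h(\sigma)$ be the least cost of serving $\sigma$ with capacity $h\ge1$. A policy has competitive ratio at most $\rho$ if its cost is at most $\rho\cdot\mathrm{OPT}_h(\sigma)$ plus a constant independent of $\sigma$.

***The IBLP policy.*** IBLP [2, §5.1] has total size $k=i+b$ and two layers.

- The *item layer* is an ordinary LRU cache of $i$ items, run on the entire trace (see also [2, §7.2]).
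- The *block layer* is an LRU cache of $\beta=b/B$ whole blocks, run on the accesses that miss in the item layer.

IBLP misses when both layers do. A trace is *all-miss* if IBLP misses on each of its accesses.

***Assumptions.*** As in the analysis of [2], $b/B$ is the number of slots in the block layer, so $\beta$ is a nonnegative integer. We take $i>h$, since the denominators in (1) vanish at $i=h$.

## 3 Competitive Lower Bound

We first show why the printed theorem needs a qualification. Scanning a new block costs IBLP and the offline cache one load each, but it inserts $B$ entries into the item layer. A few scans can therefore flush out many items that the offline cache keeps.

**Theorem 1.** *Let $B\ge6$, let $h\ge B^2$ be a multiple of $B$, and set $i=2h$ and $b=Bh$. Then $R(i,b,h)<25/8$, but the competitive ratio of IBLP is at least*

$$1+\frac{B(h-B)}{h+2B}\;>\;B-2 .$$

*Proof.* The threshold in (1) equals $(B-\frac12)h+B+\frac12$, which exceeds $2h$. So the first case applies, and

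$$R(i,b,h)=\frac{(5h-1)^2}{8h(h+1)}<\frac{25}{8}.$$

Let every block have exactly $B$ items. Choose $h-B$ *hot* items from distinct blocks, and put $c=h/B+2$. The trace repeats the following round $N$ times.

1. Access the hot items in a fixed order.
2. Take $c$ blocks never accessed before, and access all their items, one block after another.

Between consecutive accesses to a hot item there are $(h-B-1)+cB=2h+B-1\ge i$ other distinct items. All other accesses are first accesses. Hence every access misses in the item layer and reaches the block layer.

Between consecutive accesses to the block of a hot item there are $(h-B-1)+c\ge h+1>\beta$ other distinct blocks. Hence every hot access also misses in the block layer. So does the first access to each block in step 2. IBLP therefore pays $(h-B+c)N$.

An offline cache can keep the hot items permanently and use its remaining $B$ slots for step 2. It pays $h-B+cN$. Letting $N\to\infty$ shows that the ratio is at least

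$$1+\frac{h-B}{c}=1+\frac{B(h-B)}{h+2B}=B+1-\frac{3B^2}{h+2B}>B-2. \qquad\blacksquare$$

For $B=64$ and $h=4096$, formula (1) gives less than $3.125$. Yet after the first round, IBLP pays $4098$ per round and the offline cache pays $66$, a ratio above $62$.

Footnote 2 of [2] supports the all-miss assumption by noting that hits in the item layer cannot pollute the block layer. The trace above pollutes in the other direction: hits in the block layer evict entries from the item layer.

## 4 Competitive Upper Bound

### 4.1 Policy Description

Since hits cause the failure, we let hits change nothing. *FIFO-IBLP* keeps a queue of $i$ items and a queue of $\beta$ blocks. An access found in either queue leaves both unchanged. On a miss, the policy appends the item to the first queue and its block to the second, and drops the oldest entry of any queue that overflows. This takes one load per miss and at most $i+b$ space.

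On an all-miss trace, every access inserts a new entry into each LRU list of IBLP, and no existing entry is ever promoted. So on these traces, which are the ones analyzed in [2], **IBLP and FIFO-IBLP behave identically**.

### 4.2 The Upper Bound

Any $i$ consecutive misses are to distinct items. At the first of these misses, at least $i-h$ of the items are absent from the offline cache. We add up these absences over all starting points, and then bound how many of them one offline load can account for.

**Theorem 2.** *Let $i>h$ and let $b$ be a multiple of $B$. The number of misses on $\sigma$ is at most $R(i,b,h)\cdot\mathrm{OPT}_h(\sigma)$*

- *(a) for IBLP, if $\sigma$ is all-miss;*
- *(b) for FIFO-IBLP, on every trace $\sigma$.*

*Proof.* By Section 4.1 it suffices to prove (b). Let $x_1,\dots,x_n$ be the missed items in order, and put $m=\beta+1$. The queues hold the items of the last $i$ misses and the blocks of the last $\beta$ misses. Thus, for $t<t'$,

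$$
x_t=x_{t'}\ \Rightarrow\ t'-t>i,
\qquad\quad
x_t,\,x_{t'}\text{ in one block}\ \Rightarrow\ t'-t\ge m.
\tag{2}
$$

Fix an optimal offline solution. Let $C_t$ be its contents when it serves the access that is online miss number $t$, so that $x_t\in C_t$ and $|C_t|\le h$. Put $C_t=\emptyset$ for $t\le0$. An offline load has *time* $p$ if it occurs between the snapshots $C_{p-1}$ and $C_p$.

Consider the $i\cdot n$ integer pairs $(u,t)$ with $1\le t\le n$ and $t-i<u\le t$. Call a pair *absent* if $x_t\notin C_u$.

*There are at least $(i-h)n$ absent pairs.* For fixed $u$, the items $x_t$ paired with $u$ are distinct by (2). At most $h$ of them lie in $C_u$, and none do if $u\le0$. Since $u\le n$, at most $hn$ pairs are not absent.

*Each load accounts for few absent pairs.* If $(u,t)$ is absent, some load with time $p\in(u,t]$ brings in $x_t$. Charge the pair to one such load.

Now fix a load, with time $p$, and let $t_0<\dots<t_{s-1}$ be the second coordinates of the pairs charged to it. They lie in $[p,p+i)$, so their items are distinct by (2). These items belong to one block, so $s\le B$ and, by (2) again, $t_j\ge p+jm$. A pair $(u,t_j)$ charged to this load has $t_j-i<u<p$, which leaves at most $i-1-jm$ values of $u$. The load is therefore charged at most

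$$q(s)=\sum_{j=0}^{s-1}(i-1-jm)=s(i-1)-\frac{m\,s(s-1)}2$$

times. Comparing the two counts gives

$$(i-h)\,n\;\le\;\mathrm{OPT}_h(\sigma)\cdot\max_{0\le s\le B}q(s). \tag{3}$$

*Evaluating the maximum.* Since $m=(B+b)/B$, the concave parabola $q$ has its vertex at

$$s^*=\frac{b+B(2i-1)}{2(B+b)},\qquad\text{where}\qquad q(s^*)=\frac{(b+B(2i-1))^2}{8B(B+b)}.$$

The first case of (1) is exactly the case $s^*\le B$, and there we use $q(s)\le q(s^*)$. Otherwise $q$ is increasing on $[0,B]$, and its maximum is

$$q(B)=\tfrac12\,(2Bi-Bb+b-B^2-B).$$

Dividing (3) by $i-h$ gives (1) in both cases. $\blacksquare$

### 4.3 Applying the Bound

***Choosing layer sizes.*** The formula is unchanged, so the layer sizes derived from it in [2, §5.3] carry over to FIFO-IBLP, up to rounding to whole blocks.

***Other window lengths.*** The count used $i$ only through the fact that $i$ consecutive misses are to distinct items. By (2), the same holds for any length $w\le i+1$. In both parts of Theorem 2, we may therefore replace $R(i,b,h)$ by

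$$\min\{R(w,b,h): w\in\mathbb Z,\ h<w\le i+1\}.$$

For $B=1$ and $b=0$, the choice $w=i+1$ gives $i/(i-h+1)$, the exact Sleator–Tarjan ratio for FIFO [6].

## 5 Beyond All-Miss Traces for LRU

We return to the unmodified policy. Its misses need not satisfy (2), so we measure time in offline loads instead. An interval with few such loads contains few distinct items, and each of those items can reach the block layer only once in the interval.

**Theorem 3.** *Let $d$ be an integer with $0\le d\le\beta$ and $h+dB\le i$. On every trace $\sigma$, the number of misses of IBLP is at most*

$$\Big(1+\frac{h}{d+1}+\frac{h}{\beta-d+1}\Big)\,\mathrm{OPT}_h(\sigma).$$

*In particular, for any $k>h$, the split $b=2B\lfloor (k-h)/(3B)\rfloor$, $i=k-b$ has ratio at most $1+6Bh/(k-h+1)$.*

*Proof.* Fix an optimal offline solution. Cut the trace into a prefix containing $r\le d$ offline loads, followed by phases that each begin with an offline load and contain exactly $d+1$ of them. The prefix touches at most $r\le\beta$ blocks. The block layer evicts nothing during it, so IBLP misses at most $r$ times there.

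Fix a phase. Let $C$ be the offline contents just after its first load, and call the at most $d$ blocks of its remaining loads *new*. Every item accessed in the phase lies in $C$ or in a new block. So the phase contains at most $h+dB\le i$ distinct items, and the LRU item layer misses each of them at most once during the phase.

Call an access in the phase *old* if it reaches the block layer and its block is not new. Old accesses are to distinct items of $C$, so there are at most $h$ of them. They include all misses outside the new blocks.

Between two consecutive misses to one new block within the phase, the block layer evicts that block, so it sees at least $\beta$ other distinct blocks. At most $d-1$ of these are new, so the gap contains at least $\beta-d+1$ old accesses. The gaps of one block are disjoint, so each new block causes at most $1+h/(\beta-d+1)$ misses. The phase therefore costs at most

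$$h+d\Big(1+\frac{h}{\beta-d+1}\Big)\;\le\;(d+1)\Big(1+\frac h{d+1}+\frac{h}{\beta-d+1}\Big).$$

Summing over the prefix and the phases proves the first claim.

For the second, take $d=\lfloor (k-h)/(3B)\rfloor$. Then $\beta=2d$ and $i\ge h+dB$, so the ratio is at most $1+2h/(d+1)$. Finally, $3B(d+1)\ge k-h+1$. $\blacksquare$

For comparison, the lower bound in [2, Theorem 4] for policies that load a whole block on its first access is $1+B(h-1)/(k-h+1)$. For $h\ge2$, our bound is within a factor $6h/(h-1)$ of this expression.

## 6 Conclusion

The bound (1) follows from two spacing properties of the misses and one double count. LRU layers have these properties on all-miss traces, and FIFO layers have them on all traces. On general traces LRU layers can violate both the spacing and the bound, although a suitable split still achieves ratio $1+6Bh/(k-h+1)$. We have not determined the exact competitive ratio of the LRU policy.
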